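\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Strictly Low Rank Least Squares\\ --- The Optimal Complexity Exponent Is $2-\Theta(\frac1r)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of gradient evaluations needed to find an $\epsilon$-stationary point of a least squares loss over matrices of rank at most $r$, with no assumption on conditioning or dimension. Proximal gradient descent needs order $\epsilon^{-2}$ evaluations, whereas momentum needs only order $\epsilon^{-1}$ when the rank is unconstrained. We prove that the optimal exponent for deterministic methods lies between $2-\frac{320}{r}$ and $2-\frac{1}{3r+1}$. Acceleration is therefore possible at every rank, and we obtain it with a momentum method that never exceeds rank $r$. However, the best possible gain in the exponent is of order $1/r$, even for methods that may query matrices of full rank.
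\end{abstract}

\section{Introduction}
Limiting the rank of a matrix is a standard way to fit a simple model to data. We consider
\begin{equation}\label{eq:prob}
\min\ g(X)=\tfrac12\|\mathcal D(X)-y\|^2\quad\text{subject to}\quad \rank(X)\le r,
\end{equation}
where $\mathcal D$ is any linear map. Matrix completion, matrix sensing and reduced-rank regression all have this form. The basic solver is proximal gradient descent (PGD), whose proximal step is a truncated singular value decomposition~\cite{jain}. It reaches an $\epsilon$-approximate fixed point in $O(\epsilon^{-2})$ steps. Without the constraint, momentum lowers this to the optimal $O(\epsilon^{-1})$~\cite{kim,lower}. We ask how much of that gain survives when the rank must stay low.

For sparse vectors, Yang and Yu~\cite{yang} accelerate PGD by projecting the momentum onto the current support. Zhang and Liu~\cite{zhang} apply this idea to singular values under a rank penalty. Once the rank of their iterates stops falling, they are solving a rank-constrained problem, and they state an asymptotic $O(1/t^2)$ rate for that phase. Their argument treats the matrices of a given rank as a linear space. For example, it uses $\|A-P_r(B)\|_F\le\|A-B\|_F$ for the rank-$r$ truncation $P_r$ and $\rank(A)\le r$, which fails for $r=1$, $A=\diag(0,1)$, $B=\diag(2,1)$.

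Fixed points of PGD are studied in~\cite{ha}, and methods that cope with the singularities of the constraint set are given in~\cite{levin,oga,oa}. We know of no dimension-free first-order bound below $\epsilon^{-2}$ for Eq.~(\ref{eq:prob}) without a conditioning assumption. For unconstrained non-convex functions with Lipschitz first and third derivatives, the optimal exponent is $5/3$~\cite{guilty,zhou}. Acceleration also extends to manifolds under curvature bounds~\cite{cb}. These results do not settle our question, because the set of rank-$r$ matrices has curvature of order $1/\sigma_r(X)$, which is unbounded. Our contributions are these:
\begin{itemize}
\item We give a monotone momentum method that needs $\tilde O(\epsilon^{-2+1/(3r+1)})$ evaluations, all at matrices of rank at most $r$ (Theorem~\ref{thm:upper}).
\item We prove that every deterministic first-order method needs $\Omega(\epsilon^{-2+320/r})$ evaluations (Theorem~\ref{thm:lower}).
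\item The optimal exponent is thus $2-\Theta(1/r)$. No bound $C(r)\epsilon^{-2+\eta}$ holds with $\eta>0$ independent of $r$, however fast $C(r)$ grows. At a large fixed rank, a convex quadratic loss has a worse exponent than the non-convex functions above.
\end{itemize}

\section{Algorithms and Convergence Analysis}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_i$ for the $i$-th largest singular value. Ties in $P_r$ are broken by a fixed rule. The tangent space at $X$ is $T(X)=\{UX+XV\}$, where $U,V$ range over square matrices, and $G_{T(X)}$ is the orthogonal projection of $G$ onto it. Asymptotic notation may hide a dependence on $r$, and on nothing else. We assume that $\nabla g$ is $L$-Lipschitz, and that we are given a feasible $X^0$ with $g(X^0)-g(X)\le\Delta$ for every feasible $X$.

\begin{definition}\label{def:stat}
A feasible $X$ is \emph{$\epsilon$-stationary} if $\frac1s\|X-P_r(X-s\nabla g(X))\|\le\epsilon$ for $s=\frac1{2L}$.
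\end{definition}

A method knows $r,L,\Delta,\epsilon,X^0$, and one evaluation returns $g$ and $\nabla g$ at a matrix of any rank. By scaling, the parameters $L,\Delta,\epsilon$ matter only through
\[
M=\sqrt{L\Delta}/\epsilon .
\]
Let $\mathcal T_r(M)$ be the least number of evaluations with which a deterministic method can guarantee an $\epsilon$-stationary output in every dimension. The optimal exponent is $\alpha_r=\limsup_{M\to\infty}\log\mathcal T_r(M)/\log M$.

\subsection{Proximal Gradient Descent under the Rank Constraint}\label{sec:pgd}
The first lemma describes the gradient after a step of PGD.

\begin{lemma}\label{lem:form}
Let $X=P_r(X'-s\nabla g(X'))$ with $0<s\le1/L$. Then $\nabla g(X)=C+E$, where $C\perp T(X)$, $\|C\|_2\le\sigma_r(X)/s$ and $\|E\|\le\|X-X'\|/s$.
\end{lemma}

In the rest of this subsection and in the next, we scale so that $L=\epsilon=1$ and $\Delta=M^2$. We move with a longer step than the one used to test stationarity:
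\[
X^+=P_r\big(X-\tfrac34\nabla g(X)\big).
\]

\begin{lemma}\label{lem:pgd}
Let $X$ be feasible and not stationary, and put $d=g(X)-g(X^+)$.

(a) We have $d\ge\frac1{12}$ and $\|X^+-X\|\le\sqrt{6d}\le9d$.

(b) If $\sigma_r(X)\ge2$ and $\|\nabla g(X)_{T(X)}\|\le\frac18$, then $d\ge\sigma_r(X)^2/12$.
\end{lemma}

Part (a) gives the usual bound $\mathcal T_r(M)=O(1+M^2)$.

\subsection{Monotone Accelerated Descent on the Leading Support}\label{sec:acc}
We apply momentum only to the large singular values and their singular vectors. Let $L_0\ge66^2$ be a sufficiently large absolute constant. Assume that $\Delta$ is large, and set
\[
N=\lceil\Delta^{1/(6r+2)}\rceil,\qquad \gamma=N^3,\qquad \mu=N^{-2},\qquad \beta=L_0^{-1/2},\qquad p=\lceil\gamma^2\log^2\Delta\rceil .
\]
In its singular bases write $X=\diag(\Sigma,S)$, where $\Sigma$ holds the $k$ singular values that are at least $\gamma$. We also write $S$ for $\diag(0,S)$. For $\xi=\left(\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right)$ define
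\[
\mathcal R(\xi)=\begin{pmatrix}\Sigma+A&B\\C&S+C(\Sigma+A)^{-1}B\end{pmatrix},\qquad
\phi(\xi)=g(\mathcal R(\xi))-g(X),\qquad \psi(\xi)=\phi(\xi)+\mu\|\xi\|^2 .
\]
The map $\mathcal R$ applies the orthographic retraction~\cite{am} to $X-S$. It preserves the rank, since the Schur complement remains $S$.

Given a tolerance $0<\delta\le\beta$, put $\rho=\delta N^2/12$. We run Nesterov's iteration
\begin{equation}\label{eq:agd}
y_{t+1}=x_t-\frac{\nabla\psi(x_t)}{L_0},\qquad x_{t+1}=y_{t+1}+\frac{\sqrt{L_0}-\sqrt\mu}{\sqrt{L_0}+\sqrt\mu}\,(y_{t+1}-y_t).
\end{equation}
To \emph{check} a pair $(u,v)$ means to test
\begin{equation}\label{eq:check}
\psi(u)\ge\psi(v)+\langle\nabla\psi(v),u-v\rangle+\tfrac\mu2\|u-v\|^2 .
\end{equation}
If the test fails, the phase ends and returns the best of the points $\mathcal R(u+\theta\frac{v-u}{\|v-u\|})$ with $\theta\in\{-12\rho,12\rho,24\rho\}$. The monitoring of convexity, and the use of third-order smoothness in such a step, are due to Carmon, Duchi, Hinder and Sidford~\cite{guilty}.

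\begin{algorithm}[h]
\caption{Momentum Phase}\label{alg:mom}
\begin{algorithmic}
\STATE {\bfseries Input:} $X,\delta$. If $k=0$, return $X$. Set $x_0=y_0=0$ and $t_1=\lceil\sqrt{L_0}\,N\log(L_0N^2)\rceil$.
\FOR{$t=0,\dots,t_1-1$}
\STATE Check $(0,x_t)$ and $(y_t,x_t)$, then update by Eq.~(\ref{eq:agd}).
\STATE If $\phi(y_{t+1})\le-\mu\rho^2$, return $\mathcal R(y_{t+1})$.
\ENDFOR
\STATE Set $z=y_{t_1}-\nabla\psi(y_{t_1})/L_0$. If $\phi(z)\le-\mu\rho^2$, return $\mathcal R(z)$.
\STATE Check $(z,x_t)$ for all $t<t_1$, then return $\mathcal R(y_{t_1})$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mom}
Suppose that $X$ comes from a PGD step that lowered $g$ by at most $N^2$. Algorithm~\ref{alg:mom} uses $O(N\log N)$ evaluations and returns a feasible $Y$ with $g(Y)\le g(X)$. At least one of the following holds:

(a) $g(X)-g(Y)\ge\max\{\mu\rho^2,\ \frac{\delta}{24}\|Y-X\|\}$;

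(b) $\|Y-X\|\le2\rho$ and $\|\nabla g(Y)_{T(Y-S)}\|\le\delta$.
\end{lemma}

Algorithm~\ref{alg:main} alternates PGD with momentum phases. It counts the rejected phases, and the count determines the tolerance.

\begin{algorithm}[h]
\caption{Monotone Accelerated Proximal Gradient Descent on the Leading Support}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $X=X^0$ and $j=0$. Before computing any $Z^+$, stop and output $Z$ if it is stationary.
\LOOP
\STATE Replace $X$ by $X^+$. Repeat this until a step lowers $g$ by at most $N^2$.
\STATE Set $\delta=\beta^{v+1}$, where $v\le r$ is the largest integer such that $p^v$ divides $j$.
\STATE Let $Y$ be the output of Algorithm~\ref{alg:mom} on $(X,\delta)$.
\STATE If $g(Y^+)\le g(X)-\mu\rho^2$, \emph{accept}: $X\leftarrow Y^+$. Otherwise \emph{reject}: $j\leftarrow j+1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The main point is that rejections are rare. After a rejection, convexity of $g$ allows a steep descent by an amount $D$ only if some singular value is comparable to $D$.

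\begin{lemma}\label{lem:window}
There is $\Lambda$ with $\gamma\le\Lambda=O(\gamma)$ for which the following holds. If a phase with input $(X,\delta)$ is rejected, then $\sigma_r(X)<\gamma$. Moreover, every feasible $Z$ with
\[
D:=g(X)-g(Z)\ge\Lambda^2\qquad\text{and}\qquad\|Z-X\|\le D/(2\delta)
\]
has a singular value in $[D/\Lambda,\ \Lambda D]$.
\end{lemma}

There are only $r$ singular values, so they can cover only a limited number of scales.

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:main} makes fewer than $p^r$ rejections.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $r\ge1$ and all large $M$, Algorithm~\ref{alg:main} outputs an $\epsilon$-stationary point after
\[
O\big(M^{2-\frac1{3r+1}}\log^{2r+1}M\big)
\]
evaluations. All of them are at matrices of rank at most $r$.
\end{theorem}

\subsection{A Lower Bound for All Deterministic Methods}\label{sec:low}
Fix $r>160$ and let the integer $Q$ tend to infinity. For levels $1\le\ell\le c$ and blocks $1\le b\le r$, set
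\[
c=\lfloor r/2\rfloor-30,\quad K=\lfloor Q/\log Q\rfloor,\quad a_\ell=Q^{\ell+55},\quad m_\ell=Q^{\ell+60},\quad \tau_b=Q^{b+66}.
\]
We build a hard polynomial, lift it to a convex quadratic, and let the rank constraint undo the lifting.

\paragraph{A counter with $c$ digits.}
A \emph{register} is a list of $K$ nodes. There is one register at level $c$. Each node at a level $\ell\ge2$, except the last of its register, is the parent of a register at level $\ell-1$. Number the nodes $1,\dots,n$ in depth-first order, with parents before children. Then $n\ge(K-1)^c$, node $n$ ends the top register, and the levels $\ell(i)$ of consecutive nodes differ by at most one. Write $j\succ i$ if $j$ comes after $i$ in the same register.

Node $i$ carries two variables $z_i,y_i$. If its parent is $\pi$, put $V_i=4(1-y_\pi)^2+4\sum_{j\succ\pi}y_j^2$. In the top register put $V_i=0$. With $z_0=1$, define
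\[
f(z,y)=\sum_{i=1}^n m_{\ell(i)}\Big[\tfrac14z_i^4-\tfrac13z_i^3+\tfrac12(y_i-z_i^2)^2+\tfrac12V_iz_i^2-Q^{-4}z_{i-1}z_i\Big].
\]
As in the chain of~\cite{lower}, which is also built on the force $z^2(z-1)$, each node switches on the next. The terms $V_i$ switch finished registers off again. As a result, only $O(K)$ nodes are on at once.

\begin{lemma}\label{lem:counter}
Suppose that $0\le\theta_i\le O(Q^{-6})(1+\|z\|^2+\|y\|^2)$, and that the vectors with entries
\[
e_i=\partial_{z_i}f/m_{\ell(i)}+\theta_iz_i,\qquad e_i'=\partial_{y_i}f/m_{\ell(i)}+\theta_iy_i
\]
have norm $O(Q^{-5})$. Then $z_n>\frac12$ for large $Q$.
\end{lemma}

\paragraph{A convex lifting.}
Take Euclidean spaces $E_1,\dots,E_c$ of large dimension. Let $w=(w_\ell)$ be a vector and $W=(W_{\ell\ell'})$ a symmetric matrix on their direct sum. To each variable $u$ of a node at level $\ell$, assign a unit vector $v_u\in E_\ell$ and a subspace $F_u\subset E_\ell$ of dimension $Q^{50}$. All these vectors and subspaces are mutually orthogonal. We read $u$ from $w$, and a substitute $[uu']$ for a product from $W$:
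\[
u=\langle v_u,w\rangle,\qquad [uu']=v_u^TWv_{u'}\ \ (u\ne u'),\qquad [uu]=v_u^TWv_u-Q^{-50}\tr(W|_{F_u}).
\]
The trace correction will hide the vectors $v_u$ from queries of full rank. Let $w^\perp$ be the part of $w$ orthogonal to all $v_u$. Define
\begin{align*}
\hat f&=\sum_i m_{\ell(i)}\Big[\tfrac34[z_iz_i]^2-(\tfrac13z_i+y_i)[z_iz_i]+\tfrac12y_i^2-Q^{-4}z_{i-1}z_i+2(z_i-[z_iy_\pi])^2+2\sum_{j\succ\pi}[z_iy_j]^2\Big],\\
G(w,W)&=\hat f+\sum_\ell m_\ell\Big[Q^7\big(\|w_\ell\|^2-\tr W_{\ell\ell}\big)+\tfrac12\|w^\perp_\ell\|^2\Big]+Q^{-6}\sum_{\ell,\ell'}m_{\min(\ell,\ell')}\|W_{\ell\ell'}\|^2 .
\end{align*}
Terms involving the parent $\pi$ are omitted in the top register. If $W=ww^T$ and the trace corrections are dropped, then $\hat f=f$ and the $Q^7$ term vanishes.

\paragraph{The loss.}
Put $x_\ell=a_\ell w_\ell$ and $\Xi_{\ell\ell'}=a_\ell a_{\ell'}W_{\ell\ell'}$. A subscript $\le b$ denotes restriction to the levels $\ell\le\min(b,c)$. As $(w,W)$ varies, the block diagonal matrices
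\[
\bar X(w,W)=\bigoplus_{b=1}^r\begin{pmatrix}\tau_b&x_{\le b}^T\\x_{\le b}&\Xi_{\le b}/\tau_b\end{pmatrix}
\]
form an affine space $X^0+\mathcal L$, where $X^0=\bar X(0,0)$. Such a matrix has rank $r$ exactly when $W=ww^T$. Every square matrix of this size is uniquely $X=\bar X(w,W)+R$ with $R\perp\mathcal L$. We set
\begin{equation}\label{eq:hard}
g(X)=\tfrac12\|R\|^2+\tfrac12\|\Xi/\tau_r\|^2+G(w,W).
\end{equation}

\begin{lemma}\label{lem:class}
For large $Q$, the function $g$ is a strongly convex quadratic, so it has the form in Eq.~(\ref{eq:prob}) up to a constant. It satisfies our assumptions with $L=2$ and $\Delta=O(Q^{c+80})$.
\end{lemma}

A method might give up the rank of a small block and spend it on violating $W=ww^T$ in a large one. The nested blocks prevent this. A violation reappears in the following blocks, where it costs more rank than has been freed.

\begin{lemma}\label{lem:rigid}
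Let $Q$ be large. If $\rank(X)\le r$, $\|\nabla g(X)_{T(X)}\|\le1$ and $\|\nabla g(X)\|_2\le4\sigma_r(X)+1$, then $z_n>\frac12$ at $X$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For every $r>160$ and all large $M$, we have $\mathcal T_r(M)\ge M^{2-320/r}$. Consequently, for every $r\ge1$,
\[
2-\frac{320}{r}\ \le\ \alpha_r\ \le\ 2-\frac1{3r+1}.
\]
\end{theorem}

We have not optimized the constant $320$, and the exact value of $\alpha_r$ remains open. The lower bound concerns deterministic methods and the fixed-point criterion of Definition~\ref{def:stat}. It uses a general map $\mathcal D$ and a dimension that grows with $M$, so it does not decide the asymptotic rate on a single fixed instance. The proofs follow in the Appendix.

\appendix
\section{Proofs for Subsection~\ref{sec:pgd}}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
Let $Z=X'-s\nabla g(X')$ and $C=(X-Z)/s$. The matrix $Z-X$ consists of the discarded singular components, which gives both claims about $C$. The remainder is $E=(\nabla^2g-I/s)(X-X')$, and $0\preceq\nabla^2g\preceq I/s$.
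\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pgd}]
The point $X^+$ minimizes $q(Z)=\langle\nabla g(X),Z-X\rangle+\frac23\|Z-X\|^2$ over feasible $Z$. By smoothness,
\[
d\ge-q(X^+)+\tfrac16\|X^+-X\|^2 .
\]
Let $H=P_r(X-\frac12\nabla g(X))-X$. Then $\|H\|>\frac12$ and $\langle\nabla g(X),H\rangle+\|H\|^2\le0$. Hence $q(X^+)\le q(X+H)\le-\frac1{12}$, and (a) follows.

For (b), put $\sigma=\sigma_r(X)$ and $C=\nabla g(X)-\nabla g(X)_{T(X)}$. Suppose that $\|C\|_2\le\frac32\sigma$. By the Eckart--Young theorem, $X$ is a best rank-$r$ approximation of $X-\frac23C$. Comparing it with $X+H$ gives $\langle C,H\rangle\ge-\frac34\|H\|^2$. Therefore $\frac14\|H\|^2\le\frac18\|H\|$, which contradicts $\|H\|>\frac12$.

So $\|C\|_2>\frac32\sigma$. Let $a,b$ be leading singular vectors of $C$. Obtain $Z$ from $X$ by deleting its $r$-th singular component and adding $-\sigma ab^T$. Then $q(Z)\le\frac\sigma8-\frac32\sigma^2+\frac43\sigma^2\le-\frac{\sigma^2}{12}$.
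\end{proof}

\section{Proofs for Subsection~\ref{sec:acc}}
We use the following known result.

\begin{lemma}[{\cite[Proposition 1]{guilty}}]\label{lem:cdhs}
Let $\psi$ have an $L_0$-Lipschitz gradient, let $0<\mu\le L_0$, and run Eq.~(\ref{eq:agd}) from $x_0=y_0$. Fix $z$. If Eq.~(\ref{eq:check}) holds for $(y_i,x_i)$ and $(z,x_i)$ for all $i<t$, then
\[
\psi(y_t)-\psi(z)\le\big(1-\sqrt{\mu/L_0}\big)^t\big(\psi(y_0)-\psi(z)+\tfrac\mu2\|z-y_0\|^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Lemmas~\ref{lem:form} and~\ref{lem:pgd}(a) give
\begin{equation}\label{eq:grad}
\|\nabla g(X)_{T(X)}\|\le4N,\qquad\|\nabla g(X)\|_2\le\tfrac43\sigma_r(X)+4N .
\end{equation}
If $k=0$, then (b) is trivial. Otherwise let $\sigma=\sigma_k(X)\ge\gamma$, so that $\|\nabla g(X)\|_2\le2\sigma$.

\emph{Smoothness.} For complex $\xi$ with $\|\xi\|\le\sigma/2$, the nuclear norm of $C(\Sigma+A)^{-1}B$ is at most $\|\xi\|^2/\sigma$. On this ball, therefore, $\|\mathcal R(\xi)-X\|\le2\|\xi\|$, and $\phi(\xi)-\langle\nabla g(X),\xi\rangle$ extends to a holomorphic function bounded by $\sigma^2$. By Cauchy's estimates, on the real ball of radius $\gamma/4$ the Hessian of $\phi$ is bounded by an absolute constant, and its fourth derivatives in unit directions are bounded by $L_0/\gamma^2$.

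Multiply the nonlinear part of $\phi$ by a smooth cutoff that equals one up to radius $\gamma/8$ and vanishes beyond $\gamma/4$. For large $L_0$, this makes $\nabla\psi$ globally $L_0$-Lipschitz. We will see that the algorithm stays where the cutoff equals one.

\emph{The iterates.} As long as the checks succeed, Lemma~\ref{lem:cdhs} with comparison point $0$ gives $\psi(y_t)\le0$. Also $\psi(z)\le\psi(y_{t_1})$. So each of these points $\xi$ satisfies $-\phi(\xi)\ge\mu\|\xi\|^2$. If also $-\phi(\xi)\ge\mu\rho^2$, then $-\phi(\xi)\ge\mu\rho\|\xi\|=\frac\delta{12}\|\xi\|$, and the algorithm returns with (a). Otherwise $\|\xi\|\le\rho$. Hence $\|x_t\|\le3\rho$ while the phase continues. By Eq.~(\ref{eq:grad}), every evaluated point has norm at most $25\rho+N<\gamma/8$.

\emph{A failed check.} Suppose that $(u,v)$ fails. Put $\eta=12\rho$ and $h(\theta)=\phi(u+\theta\frac{v-u}{\|v-u\|})$. Then $h(0)\le0$, and $h''(\theta_0)<-\mu$ for some $\theta_0\in[0,\eta/3]$. Since $\delta^2L_0\le1$, we have $|h''''|\le\mu/\eta^2$ on $[-\eta,2\eta]$. Thus $h''(0)+\theta_0h'''(0)\le-\frac{17}{18}\mu$. By linearity, this inequality also holds with $\theta_0$ replaced by one of $0$ and $\eta/3$. Taylor's formula gives
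\begin{align*}
\tfrac12h(-\eta)+\tfrac12h(\eta)&\le\tfrac12\eta^2h''(0)+\tfrac1{24}\mu\eta^2,\\
\tfrac23h(-\eta)+\tfrac13h(2\eta)&\le\eta^2\big(h''(0)+\tfrac\eta3h'''(0)\big)+\tfrac14\mu\eta^2 .
\end{align*}
So one of the three trial points has $\phi\le-0.4\mu\eta^2=-0.4\delta\eta$. Its norm is at most $3\eta$, and (a) follows.

\emph{No early return.} By the descent inequality and Lemma~\ref{lem:cdhs},
\[
\|\nabla\psi(y_{t_1})\|^2\le2L_0\big(\psi(y_{t_1})-\psi(z)\big)\le2L_0e^{-t_1\sqrt{\mu/L_0}}\mu\rho^2\le\delta^2/4 .
\]
Hence $\|\nabla\phi(y_{t_1})\|\le\delta/2+2\mu\rho\le\delta$. The derivative of $\mathcal R$ at $y_{t_1}$ maps onto $T(Y-S)$. It does not shorten any vector, because it is the identity on three of the four blocks. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
A rejected phase is in case (b) of Lemma~\ref{lem:mom}. Its output $Y$ is not stationary, and
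\[
g(X)-N^2\le g(Y^+)\le g(Y)\le g(X).
\]
If $k=r$, then $S=0$ and $\sigma_r(Y)\ge\gamma/2$. Lemma~\ref{lem:pgd}(b) would then give $g(Y)-g(Y^+)\ge\gamma^2/48>N^2$. So $\sigma_r(X)<\gamma$, and Eq.~(\ref{eq:grad}) yields $\|\nabla g(Y)\|_2\le2\gamma$.

Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the column and row spaces of $Y-S$. Put $C=\Pi_1\nabla g(Y)\Pi_2$, so that $\|\nabla g(Y)-C\|\le\delta$ and $\langle C,Y-S\rangle=0$. By convexity,
\[
D-N^2\le\langle\nabla g(Y),Y-Z\rangle\le\delta\|Y-Z\|+\langle C,S\rangle-\langle C,Z\rangle\le\tfrac D2+O(\gamma^2)+|\langle C,Z\rangle| .
\]
Write $Z=\sum_i\sigma_iu_iv_i^T$ with $\sigma_i>0$, and let $d=\|Z-(Y-S)\|$. Since $\delta\ge\beta^{r+1}$ and $D\ge\gamma^2$, we have $d=O(D)$. Now $\sigma_i\Pi_1u_i=\Pi_1(Z-Y+S)v_i$, so $\|\Pi_1u_i\|\le d/\sigma_i$. The same bound holds for $\|\Pi_2v_i\|$. Therefore
\[
|\langle C,Z\rangle|\le2\gamma\sum_i\min\{\sigma_i,\ d^2/\sigma_i\}.
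\]
Once $D/\gamma^2$ exceeds a constant, one of these at most $r$ terms is at least $D/(8r\gamma)$. The corresponding $\sigma_i$ lies between $D/(8r\gamma)$ and $O(\gamma D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Consider an accepted phase with decrease $d=g(X)-g(Y^+)\ge\mu\rho^2=\delta\rho/12$. In both cases of Lemma~\ref{lem:mom} we have $\|Y-X\|\le24d/\delta$. Together with Lemma~\ref{lem:pgd}(a), this shows that every move of $X$ has length at most $33/\delta$ times its decrease.

Suppose that there are $p^r$ rejections, and let $X_j$ be the iterate at the rejection made with counter value $j$. Then $g(X_j)-g(X_{j+1})\ge\frac1{12}$. A \emph{$v$-block} is a set of $p^v$ consecutive indices starting at a multiple of $p^v$. Its \emph{drop} is the decrease of $g$ from its first index to its last. For $v=r,r-1,\dots,1$ we will find a $v$-block such that
\begin{equation}\label{eq:block}
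\sigma_{r-v}(X_j)>\Lambda\cdot\text{drop}\qquad\text{for all $j$ in the block.}
\end{equation}
With the convention $\sigma_0=\infty$, the first $r$-block qualifies.

Take such a block, with first index $j_0$, and put $D_j=g(X_{j_0})-g(X_j)$. The rejection at $j_0$ has tolerance at most $\beta^{v+1}$, while the later phases in the block have tolerance at least $\beta^v$. Since $\beta\le\frac1{66}$, Lemma~\ref{lem:window} applies to $X=X_{j_0}$ and $Z=X_j$ whenever $D_j\ge\Lambda^2$. By Eq.~(\ref{eq:block}), the singular value it provides is not among the first $r-v$. Thus
\begin{equation}\label{eq:next}
D_j\ge\Lambda^2\quad\Longrightarrow\quad\sigma_{r-v+1}(X_j)\ge D_j/\Lambda .
\end{equation}

If $v\ge2$, split the block into $p$ blocks of order $v-1$. Let $d_0,\dots,d_{p-1}$ be the values of $D_j$ at their first indices. We have $d_i\ge\Lambda^2$ for $i\ge12\Lambda^2$, and $d_i\le\Delta$ for all $i$. Since $p/(\Lambda^2\log\Delta)\to\infty$, some $i\ge12\Lambda^2$ satisfies $d_{i+1}<(1+\Lambda^{-2})d_i$. The drop of that sub-block is less than $d_i/\Lambda^2$. By Eq.~(\ref{eq:next}), it satisfies Eq.~(\ref{eq:block}) with $v-1$ in place of $v$.

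If $v=1$, the last index of the block has $D_j\ge(p-1)/12\ge\Lambda^2$. Then Eq.~(\ref{eq:next}) gives $\sigma_r(X_j)\ge\gamma$, contrary to Lemma~\ref{lem:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An accepted phase lowers $g$ by $\Omega(N^2)$, and so does any PGD step that causes the first line of the loop to repeat. There are $O(\Delta/N^2)=O(N^{6r})$ of these. By Lemma~\ref{lem:count}, there are $O(N^{6r}\log^{2r}\Delta)$ rejected phases. The total cost is $O(N^{6r+1}\log^{2r+1}\Delta)$, and $N=O(M^{1/(3r+1)})$. Every evaluation is at $X^0$ or in the range of $P_r$ or $\mathcal R$.
\end{proof}

\section{Proofs for Subsection~\ref{sec:low}}
All estimates below are uniform in the nodes, the dimensions, and the choice of $v_u$ and $F_u$.

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Let $U_i=4Q^{-1}\sum_jz_j^2$, summed over the children of $i$, and let $U_i'=\sum_{j\prec i}U_j$. The hypotheses read
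\begin{align}
z_i^2(z_i-1)+2z_i(z_i^2-y_i)+(V_i+\theta_i)z_i&=\zeta_i:=Q^{-4}\Big(z_{i-1}+\frac{m_{\ell(i+1)}}{m_{\ell(i)}}z_{i+1}\Big)+e_i,\label{eq:z}\\
(1+U_i+U_i'+\theta_i)\,y_i&=z_i^2+U_i+e_i',\label{eq:y}
\end{align}
where the term with $z_{n+1}$ is absent.

\emph{Step 1: few registers are active.} By Eq.~(\ref{eq:y}), $y_i\le\max\{z_i^2,1\}+|e_i'|$. If $|z_i|$ is maximal and at least $1$, dividing Eq.~(\ref{eq:z}) by $z_i$ gives $z_i^2-z_i\le o(1)$. So all $|z_i|\le2$. Hence $\zeta_i=O(Q^{-3})$ and $U_i\le16K/Q=o(1)$. Also $|y_i|\le z_i^2+U_i+|e_i'|$, so Eq.~(\ref{eq:z}) implies
\begin{equation}\label{eq:closed}
z_i^2\big(z_i^2-z_i+V_i-o(1)\big)\le|z_i\zeta_i| .
\end{equation}
Call a register \emph{closed} if its common value $V_i$ is at least $1$, and \emph{open} otherwise. In a closed register, $|z_i|\le2|\zeta_i|$.

If the child register of $\pi$ is open, then $\pi$ is the last node of its register with $y_\pi>\frac12$. Moreover $z_\pi^2\ge\frac12-o(1)$, so the register of $\pi$ is open too. Thus at most one register per level is open, and $\|z\|^2\le4cK+4\|\zeta\|^2$. Since $\|\zeta\|=o(1+\|z\|)$, we get $\|z\|^2=O(K)$. It follows that
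\[
\textstyle\sum_iU_i=o(1),\qquad U_i'=o(1),\qquad\|y\|^2=O(K),\qquad\theta_i=O(Q^{-5}).
\]
If the child register of $i$ is closed or absent, then $U_i=O(Q^{-6})$.

\emph{Step 2: one node switches on the next.} Call $i$ \emph{on} if $z_i>\frac12$, and \emph{off} otherwise. By Eq.~(\ref{eq:closed}), an off node has $|z_i|\le\frac12$. Then $y_i<\frac12$, so its child register is closed or absent. Eq.~(\ref{eq:y}) gives $y_i=(1+o(1))z_i^2+O(Q^{-5})$, and Eq.~(\ref{eq:z}) becomes
\[
-\kappa_iz_i^2+\big(V_i+O(Q^{-5})\big)z_i=\zeta_i\qquad\text{with }\kappa_i\ge\tfrac13 .
\]
This shows first that every node has $z_i\ge-O(Q^{-3/2})$. It also shows that an off node with $V_i\le Q^{-4}$ has $z_i^2=O(Q^{-3})$, $y_i=O(Q^{-3})$ and $\zeta_i\le O(Q^{-8})$. If $i-1$ is on, however, then $\zeta_i\ge Q^{-4}(\frac12-O(Q^{-1/2}))$. Therefore, if $i-1$ is on and $V_i\le Q^{-4}$, then $i$ is on.

\emph{Step 3: induction on the level.} Consider a register with $V_i\le Q^{-4}$ whose first node follows an on node. We claim that its last node is on. By Step 2, its first node is on. Let $\pi$ be its last on node, and suppose that $\pi$ does not end the register. At level $1$, this contradicts Step 2.

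At a higher level, Eqs.~(\ref{eq:y}) and~(\ref{eq:z}) give $z_\pi=1+o(1)$ and $y_\pi=1+o(1)$. So the child registers of all $j\prec\pi$ are closed, and $U_\pi'=O(Q^{-5})$. Eq.~(\ref{eq:y}) now reads $z_\pi^2-y_\pi=U_\pi(y_\pi-1)+O(Q^{-5})$. Together with Eq.~(\ref{eq:z}), it yields
\[
|y_\pi-1|\le3|z_\pi-1|+O(Q^{-5}),\qquad|z_\pi-1|\le o(1)|y_\pi-1|+O(Q^{-3}).
\]
Thus $y_\pi=1+O(Q^{-3})$. By Step 2, $y_j=O(Q^{-3})$ for all $j\succ\pi$.The child register of $\pi$ therefore has $V_i=O(KQ^{-6})\le Q^{-4}$. By induction, its last node is on. The next node in the numbering is the successor of $\pi$ in its own register, and Step 2 shows that it is on. This contradiction proves the claim. Applying the claim to the top register, with $z_0=1$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
The submatrix $\Xi_{\ell\ell'}$ first appears in block $\max(\ell,\ell')$, and $a_\ell/\tau_\ell=Q^{-11}$. Hence
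\begin{equation}\label{eq:norm}
\|\bar X-X^0\|^2=\Theta\Big(\sum_\ell a_\ell^2\|w_\ell\|^2+Q^{-22}\sum_{\ell,\ell'}a_{\min(\ell,\ell')}^2\|W_{\ell\ell'}\|^2\Big).
\end{equation}
Each $W_{\ell\ell'}$ is a linear combination of $O(1)$ submatrices of $X$ and $X^T$. So if $X$ has rank $O(1)$, then so do $W$, $\bar X$ and $R$. For such matrices, the spectral, Frobenius and nuclear norms are equivalent.

When expanded, $\hat f$ consists of one linear term, nonnegative multiples of squares of single variables, and mixed terms. Every mixed term contains a coordinate of $w$, and every variable occurs in $O(1)$ terms. Put $|w|^2=\sum m_\ell\|w_\ell\|^2$ and $|W|^2=\sum m_{\min(\ell,\ell')}\|W_{\ell\ell'}\|^2$. The mixed terms total $O(|w|^2+|w||W|)$. So the quadratic part of $G$ lies between
\[
\tfrac12\big(Q^7|w|^2+Q^{-6}|W|^2\big)\qquad\text{and}\qquad O\big(Q^7|w|^2+|W|^2\big).
\]
By Eq.~(\ref{eq:norm}), the upper bound is $o(\|\bar X-X^0\|^2)$. Since $\|\Xi/\tau_r\|\le\|\bar X-X^0\|$, we obtain $0\prec\nabla^2g\preceq2I$.

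For feasible $X$ we have $|\tr W_{\ell\ell}|=O(\|W_{\ell\ell}\|)$. Completing squares gives $g(X)\ge-O(Q^{20}m_c)$, while $g(X^0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Call the first coordinate of each block an \emph{anchor}. For a direction $H$, let $\dot w,\dot W,\dot\Xi$ be the parameters of its component in $\mathcal L$. Let $G'[H]$ be the derivative of $G$ along $(\dot w,\dot W)$. We will make four choices of $H\in T(X)$ in the hypothesis
\begin{equation}\label{eq:test}
\big|\langle R,H\rangle+\langle\Xi,\dot\Xi\rangle/\tau_r^2+G'[H]\big|\le\|H\| .
\end{equation}

\emph{Step 1: a priori bounds.} Let $\Omega$ be the diagonal matrix that equals $0$ on the anchors and $1/m_\ell$ on each copy of $E_\ell$. The map $\mathcal S(Z)=\Omega Z+Z\Omega$ is self-adjoint, with $0\preceq\mathcal S\preceq I$. It annihilates $X^0$ and preserves $\mathcal L$, hence also $\mathcal L^\perp$. It multiplies $w_\ell$ by $1/m_\ell$ and $W_{\ell\ell'}$ by $1/m_\ell+1/m_{\ell'}$.

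Take $H=\mathcal S(X)$. Then $\langle\Xi,\dot\Xi\rangle\ge0$, and
\[
\langle R,H\rangle=\langle R,\mathcal S(R)\rangle\ge\|\mathcal S(R)\|^2\ge\|\mathcal S(R)\|-1 .
\]
Also $\|\mathcal S(\bar X)\|\le\|w\|+\|W\|$ by Eq.~(\ref{eq:norm}). So Eq.~(\ref{eq:test}) gives $G'[H]\le1+\|w\|+\|W\|$. In $G'[H]$, the squares of $\hat f$ contribute nonnegatively, and its other terms get coefficients $O(1)$. Thus
\[
G'[H]\ge2Q^7\|w\|^2+2Q^{-6}\|W\|^2-O\big(Q^7\|W\|+\|w\|+\|w\|^2+\|w\|\|W\|\big).
\]
We conclude that $\|w\|^2=O(Q^{13})$ and $\|W\|=O(Q^{13})$. With Eq.~(\ref{eq:norm}) and $m_\ell/a_\ell=Q^5$, this implies
\begin{equation}\label{eq:weak}
|G'[H]|=O(\Gamma\|H\|)\quad\text{for every $H$ of rank $O(1)$},\qquad\Gamma:=Q^{5+11+13}=Q^{29}.
\end{equation}
Since $r\ge2c+60$, we also have $\|x\|^2/\tau_r=O(1)$.

\emph{Step 2: a violation of $W=ww^T$ costs rank.} Put $J=\Xi-xx^T$ and
\[
\Phi=\bigoplus_b\begin{pmatrix}1&0\\x_{\le b}/\tau_b&I\end{pmatrix},\qquad
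\hat J=\bigoplus_b\begin{pmatrix}0&0\\0&J_{\le b}/\tau_b\end{pmatrix}\in\mathcal L .
\]
Then $\|\Phi^{\pm1}-I\|_2=O(Q^{-4})$, $\Phi\hat J\Phi^T=\hat J$ and $\bar X=\Phi(X^0+\hat J)\Phi^T$. Write $R=R_0+R_1$, where $R_0$ keeps the entries whose row and column are both anchors. Let $A=X^0+R_0$, which we identify with the $r\times r$ anchor submatrix of $X$. Define
\[
\varrho=\|R\|,\qquad h=\|R_1\|+\|J\|/\tau_r+Q^{-2}\varrho+\Gamma,\qquad\tilde X=\Phi^{-1}X\Phi^{-T}.
\]
For some constant $C_1\ge1$,
\begin{equation}\label{eq:split}
\|\tilde X-(A+\hat J)\|\le C_1h .
\end{equation}
Here $A+\hat J$ is the direct sum of $A$ and the $r$ matrices $J_{\le b}/\tau_b$.

Let $\Pi$ project onto the coordinates that are not anchors, and take
\[
H=\Phi(\Pi\tilde X+\tilde X\Pi)\Phi^T=2\hat J+\Pi R+R\Pi+O(Q^{-4}\varrho).
\]
This direction lies in $T(X)$. As in Step 1, $\Pi R+R\Pi\in\mathcal L^\perp$. Therefore
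\[
\langle R,H\rangle\ge\|R_1\|^2-O(Q^{-4}\varrho^2),\qquad
\langle\Xi,\dot\Xi\rangle/\tau_r^2\ge\|J\|^2/\tau_r^2-O(1+Q^{-4}\varrho^2).
\]
Eqs.~(\ref{eq:test}) and~(\ref{eq:weak}) now give
\begin{equation}\label{eq:h1}
h^2=O\big(Q^{-4}\varrho^2+\Gamma h+\Gamma\|\hat J\|\big).
\end{equation}

Let $\lambda_b=\|J_{\le b}\|_2/\tau_b$. Because the submatrices are nested,
\begin{equation}\label{eq:ladder}
\lambda_b\le Q\lambda_{b+1}\quad(b<r),\qquad\lambda_r\le h .
\end{equation}
If exactly $q$ of the $\lambda_b$ exceed $C_1h$, then $\max_b\lambda_b\le C_1Q^qh$. On the other hand, $\rank(\tilde X)\le r$. By Eq.~(\ref{eq:split}) and Weyl's inequality, at most $r$ singular values of $A+\hat J$ exceed $C_1h$. So $A$ has at least $q$ singular values that are at most $C_1h$.

If $q\ge1$, comparing $A$ with $\diag(\tau_1,\dots,\tau_r)$ gives $Q^{q+66}=\tau_q\le\varrho+C_1h$. In all cases,
\[
\|\hat J\|=O\big(h+Q^{-66}h(\varrho+h)\big).
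\]
Substituting this into Eq.~(\ref{eq:h1}) yields
\begin{equation}\label{eq:h2}
h=O(Q^{-2}\varrho+\Gamma).
\end{equation}

\emph{Step 3: the anchors hold all the rank.} Let $\sigma=\sigma_r(X)$. We have $\varrho^2=\langle\nabla g(X),R\rangle$, and $R$ has rank $O(1)$. So the spectral norm hypothesis gives $\varrho=O(\sigma+1)$. Also $\sigma\ge\sigma_r(A)\ge\tau_1-\varrho$. Hence $\sigma=\Omega(\varrho+\tau_1)$, and Eq.~(\ref{eq:h2}) shows that $Qh=o(\sigma)$.

The matrix $\tilde X$ has rank $r$, and $\sigma_r(\tilde X)\ge\sigma/2$. By Eq.~(\ref{eq:split}), exactly $r$ singular values of $A+\hat J$ are at least $\sigma/3$, and all others are at most $C_1h$. This gap is wider than a factor $Q$. Downward induction in Eq.~(\ref{eq:ladder}) therefore gives $\lambda_b\le C_1h$ for every $b$. Consequently $\sigma_r(A)\ge\sigma/3$.

Extend $R_0A^{-1}$ by zero outside the anchors, and take
\[
H=\Phi R_0A^{-1}\tilde X\Phi^T=R_0+O(\varrho h/\sigma+Q^{-4}\varrho)=R_0+O(h).
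\]
This direction lies in $T(X)$. Eq.~(\ref{eq:test}) gives $\|R_0\|^2=O(h(\varrho+h))$, so $\varrho=O(h)$. By Eq.~(\ref{eq:h2}), the numbers $\varrho$, $h$ and $\|\hat J\|$ are all $O(\Gamma)$. Eq.~(\ref{eq:norm}) then gives
\begin{equation}\label{eq:lift}
\|W-ww^T\|=O(Q^{11}\Gamma/a_1)=O(Q^{-16}).
\end{equation}

\emph{Step 4: the equations of the counter.} Fix a unit vector $v\in E_\ell$. Let $B$ have blocks $\left(\begin{smallmatrix}0&0\\a_\ell v/\tau_b&0\end{smallmatrix}\right)$ for $b\ge\ell$, and zero blocks otherwise. Take $H=BX+XB^T$. The part $\bar H=B\bar X+\bar XB^T$ lies in $\mathcal L$ and has norm $O(a_\ell)$. Its parameters are $\dot w=v$ and $\dot W=vw^T+wv^T$.

The remainder $BR+RB^T$ has rank $O(1)$ and norm $O(Q^{-11}\Gamma)$. It contributes $O(Q^{-11}\Gamma^2)=O(a_\ell)$ to Eq.~(\ref{eq:test}). Along $\bar H$, the term involving $\Xi$ is $O(\Gamma a_\ell\|x\|/\tau_r)=O(a_\ell)$. Thus
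\[
G'[\bar H]=O(a_\ell)=O(Q^{-5}m_\ell).
\]
Replacing $W$ by $ww^T$ changes this derivative by $O(m_\ell Q^{-16}(1+\|w\|))$, by Eq.~(\ref{eq:lift}). The trace corrections form a linear map of norm $Q^{-25}$, so dropping them changes the derivative by $O(m_\ell Q^{-25}(1+\|w\|)^3)$. Both changes are $O(Q^{-5}m_\ell)$. Since $v$ was arbitrary, the function
\[
f(z,y)+\tfrac12\sum_\ell m_\ell\|w_\ell^\perp\|^2+Q^{-6}\sum_{\ell,\ell'}m_{\min(\ell,\ell')}\|w_\ell\|^2\|w_{\ell'}\|^2
\]
has gradient of norm $O(Q^{-5}m_\ell)$ in each $w_\ell$.

The gradient of the last sum in $w_\ell$ is $m_\ell\theta_\ell w_\ell$, with $0\le\theta_\ell\le4Q^{-6}\|w\|^2$. In particular $\|w^\perp\|=O(Q^{-5})$, and the remaining coordinates satisfy the hypotheses of Lemma~\ref{lem:counter}. Hence $z_n>\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a resisting oracle~\cite{ny}, which chooses $v_u$ and $F_u$ while the method runs. The map $X\mapsto(w,W,R)$ does not depend on these choices. They enter $g$ only through $\hat f$ and the terms $-\frac12m_\ell u^2$ in $\frac12m_\ell\|w_\ell^\perp\|^2$.

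Give a variable $u$ the \emph{time} of its node, and give $[uu']$ the later of the two times. The only linear term above has time $1$. In every quadratic term, the times of the two factors differ by at most one. So if all variables of time at least $t$ vanish at a query, the answer depends only on the choices for nodes $1,\dots,t$.

The oracle maintains subspaces $E_\ell'\subset E_\ell$ from which all future choices will be made. On receiving the $t$-th query, with parameters $(w,W)$, it shrinks them so that:
\begin{enumerate}
\item[(i)] they are orthogonal to $w$, and to $v_u$, $F_u$ and $Wv_u$ for every $u$ already chosen;
\item[(ii)] $E_\ell'\perp WE_{\ell'}'$ for $\ell\ne\ell'$;
\item[(iii)] the compression of $W$ to each $E_\ell'$ is a multiple of the identity.
\end{enumerate}
It then makes the choices for node $t$. Whatever is chosen later, every variable of time at least $t$ vanishes at this query. For $[uu]$, this follows from (iii) and the trace correction. The oracle can therefore answer consistently.

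Conditions (i) and (ii) can be met by choosing the subspaces one after another. For (iii), a symmetric matrix of size $2d$ has a scalar compression of size $d$~\cite{choi}. Indeed, pair the eigenvectors from the lower and upper halves of the spectrum, and in each plane pick a unit vector whose Rayleigh quotient is the median eigenvalue. Hence, if the initial dimensions are large enough in terms of $r$ and $Q$, the process lasts for $n$ queries. We have $z_n=0$ at all of them.

Take $L=2$ and $\epsilon=1$. Suppose that a method outputs $X'$ after at most $n-2$ queries. Let it also query $X'$ and $X=P_r(X'-\frac14\nabla g(X'))$, and complete the remaining choices. Then $z_n=0$ at $X$. If $X'$ were stationary, Lemmas~\ref{lem:form} and~\ref{lem:rigid} would give $z_n>\frac12$ at $X$. So more than $n-2$ evaluations are needed.

By Lemma~\ref{lem:class}, for a given large $M$ we may take $Q=\Theta(M^{2/(c+80)})$. Then
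\[
\mathcal T_r(M)\ge(K-1)^c-1=\Omega\big(M^{2-\frac{160}{c+80}}/\log^cM\big).
\]
Since $c+80>r/2$, this exceeds $M^{2-320/r}$ for large $M$. For $r\le160$ the lower bound on $\alpha_r$ is trivial. The upper bound on $\alpha_r$ is Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
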